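\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Sparse Optimization with Complementarity Constraints:\\ Convergence without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation method of Liu and Chen for the capped-$\ell_1$ relaxation $(R_\nu)$ of a sparse optimization problem with complementarity constraints. Its accumulation points are known to be MPCC lifted-stationary under MPCC-LICQ. We show that for polynomial data, and more generally for data definable in an o-minimal structure, no constraint qualification is needed once $\nu$ is below a threshold $\nu_0$ that depends only on the data. Every accumulation point is then also S-stationary, and is a local minimizer of $(R_\mu)$ for all $\mu<\nu$. The proof rests on a global error bound that is uniform in the relaxation parameter. We determine the worst-case order of $\nu_0$ for polynomial data and give an adaptive method that does not need to know it. For arbitrary $\nu$ and continuously differentiable data, we replace MPCC-LICQ by a quasinormality condition that every vertical linear complementarity system satisfies.

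\medskip\noindent\textbf{Keywords} Sparse solution $\cdot$ Complementarity constraints $\cdot$ Capped-$\ell_1$ function $\cdot$ Lifted stationary point $\cdot$ O-minimal structure $\cdot$ Quasinormality
\end{abstract}

\section{Introduction}

Let $G,H:\R^n\to\R^m$ be continuously differentiable, and put $p(x):=G(x)^TH(x)$. The sparsest solutions of the complementarity system given by $G$ and $H$ are the minimizers of
\begin{equation}\tag{$P_0$}
\min\ \|x\|_0\quad{\rm s.t.}\quad G(x)\ge0,\ H(x)\ge0,\ p(x)=0,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. Liu and Chen \cite{LC} approach $(P_0)$ through the mathematical program with complementarity constraints (MPCC)
\begin{equation}\tag{$R_\nu$}
\min\ \Phi_\nu(x):=\sum_{i=1}^n\min\{1,|x_i|/\nu\}\quad{\rm s.t.}\quad G(x)\ge0,\ H(x)\ge0,\ p(x)=0,
\end{equation}
in which $\nu>0$ has to be small for $(R_\nu)$ to reproduce $(P_0)$. Their method computes approximate stationary points of
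\begin{equation}\tag{$R_{\nu,\sigma}$}
\min\ \Phi_\nu(x)\quad{\rm s.t.}\quad G(x)\ge0,\ H(x)\ge0,\ p(x)\le\sigma
\end{equation}
as $\sigma\downarrow0$. Their main result \cite[Theorem 3]{LC} states that an accumulation point is MPCC lifted-stationary if it satisfies the MPCC linear independence constraint qualification (MPCC-LICQ). This hypothesis concerns a point that is not known in advance. It also fails in ordinary situations: when $m=n$, it excludes every solution with $G_i(x)=H_i(x)=0$ for some $i$.

Relaxations of this type go back to Scholtes \cite{Sch}, who proved convergence to C-stationary points under MPCC-LICQ. Hoheisel, Kanzow and Schwartz \cite{HKS} weakened the assumption to MPCC-MFCQ, and Kanzow and Schwartz \cite{KS15} allowed inexact subproblem solutions. Since $(R_\nu)$ has only complementarity constraints, MPCC-MFCQ is the same as MPCC-LICQ here. Guo and Chen \cite{GC} treated non-Lipschitz sparsity terms. Andreani, Haeser, Secchin and Silva \cite{AHSS} introduced the much weaker condition of AC-regularity, which holds for affine data, and applied it to several methods. Wang, Themelis and Patrinos \cite{WTP} recently used it for a smoothed augmented Lagrangian (AL) method, and Andreani, da Rosa and Secchin \cite{ARS} analyzed AL methods under conditions of quasinormality type. Other recent methods reach stronger stationary points under MPCC-LICQ \cite{LS}, under MPCC-MFCQ \cite{NL}, or for linear and quadratic programs with complementarity constraints \cite{HLZZ}. For nonlinear data, all these results use a constraint qualification (CQ) to obtain stationarity of the limit.

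We show that the capped-$\ell_1$ objective makes it possible to do without one. Bian and Chen \cite{BC} proved, for box-constrained regression with a Lipschitz loss and small $\nu$, that lifted stationary points have the \emph{lower bound property}
\begin{equation}\label{lb}
x_i=0\quad\text{or}\quad|x_i|\ge\nu,\qquad i=1,\dots,n.
\end{equation}
Their argument compares $1/\nu$ with the Lipschitz constant of the loss. In our setting the corresponding quantity is the size of the multipliers, which may be unbounded or may not exist. We obtain \eqref{lb} from the signs of approximate multipliers instead.

The paper makes the following contributions.
\begin{itemize}
\item For definable $G$ and $H$ there is $\nu_0>0$ such that, for $\nu\le\nu_0$, the conclusion of \cite[Theorem 3]{LC} holds for the same algorithm with no CQ and no boundedness assumption (Theorem \ref{main}). The accumulation points are moreover S-stationary, and are local minimizers of $(R_\mu)$ for all $\mu<\nu$. The small entries of an iterate are bounded by an explicit multiple of the subproblem tolerance, independently of $\sigma$.
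\item For integer polynomials of degree $d$ and bit size $\tau$, one can take $\nu_0=2^{-\tau d^{O(n)}}$ (Theorem \ref{size}). This order is optimal, and in the worst case it is already needed for $(P_0)$ and $(R_\nu)$ to have the same value. An adaptive method gives the same convergence from any initial $\nu$ (Theorem \ref{adapt}).
\item For every $\nu>0$ and all $C^1$ data, MPCC-LICQ can be replaced by C-quasinormality. For definable data, a condition strictly weaker than AC-regularity suffices (Theorem \ref{allnu}). In particular, affine data need no assumption at all. Examples show that Theorem \ref{main} fails without definability, and that it fails for large $\nu$ even under MPCC-NNAMCQ.
\end{itemize}

Our tools have the following sources. Obtaining sign information on multipliers from a quadratic penalty is the technique of enhanced Fritz John conditions \cite{BO,KS10}; see also \cite{AFSS}. The argument along definable curves follows Kurdyka \cite{Kur}, and weights at infinity appear in the study of asymptotic critical values \cite{Iof}. The closest results of Sard type concern a single nonsmooth function \cite{BDLS}, generic perturbations of constraints \cite{BHP}, and limits of gradients in a definable family \cite{Sche}. We have not found the uniform bound of Theorem \ref{bound}, or its consequence for $(R_\nu)$, in the literature.

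Section 2 fixes notation, and Section 3 proves the error bound. Section 4 contains the convergence results and the examples. Section 5 treats vertical linear complementarity systems (VLCS), and Section 6 concludes.

\section{Notation}

For $\sigma\ge0$ let
\[
\cF=\{x:G(x)\ge0,\ H(x)\ge0\},\qquad \cS_\sigma=\{x\in\cF:p(x)\le\sigma\},\qquad \cS=\cS_0 .
\]
We assume $\cS\neq\emptyset$. The Euclidean norm is $\|\cdot\|$, the closed ball of radius $r$ about $x$ is $\mathcal B_r(x)$, the $i$th unit vector is $e_i$, and $\nabla G$ is the transposed Jacobian. We write $\hat\cN$, $\cN$ and $\partial$ for the regular normal cone, the limiting normal cone and the limiting subdifferential \cite{RW}.

For $x\in\cS$, the sets $\cI_{+0}(x)$, $\cI_{0+}(x)$ and $\cI_{00}(x)$ consist of the indices $i$ with $G_i(x)>0$, with $H_i(x)>0$, and with $G_i(x)=H_i(x)=0$, respectively. The multipliers of Clarke type form the set
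\[
\cM(x)=\{(u,v)\in\R^m\times\R^m:\ u_i=0\text{ on }\cI_{+0}(x),\ \ v_i=0\text{ on }\cI_{0+}(x),\ \ u_iv_i\ge0\text{ on }\cI_{00}(x)\}.
\]

For $J\subseteq\{1,\dots,n\}$ let $\psi_J(x)=\sum_{i\in J}|x_i|$, and let
\[
\cJ_\nu(x)=\{J:\ |x_i|\le\nu\text{ for }i\in J,\ \ |x_i|\ge\nu\text{ for }i\notin J\}.
\]
For all $x$ and $J$,
\begin{equation}\label{major}
\Phi_\nu(x)\le\nu^{-1}\psi_J(x)+n-|J|,\qquad\text{with equality if }J\in\cJ_\nu(x).
\end{equation}

An \emph{o-minimal structure} is a family of subsets of the spaces $\R^N$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\R$ are finite unions of points and intervals. Its sets, and the maps whose graphs belong to it, are called \emph{definable}. The following assumption is in force only where we say so.

\begin{assumption}\label{tame}
$G$ and $H$ are definable in a common o-minimal structure.
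\end{assumption}

It covers polynomial and semialgebraic maps, and maps built from these with $\exp$ and $\log$. Sets described by first-order formulas in definable objects are definable; in particular, so are derivatives. We use two further standard facts \cite[Section 4]{DM}.
\begin{itemize}
\item \emph{Definable choice.} If $E\subseteq(0,\delta)\times\R^N$ is definable and has a nonempty fiber over every $t$, then there is a definable map $z$ with $(t,z(t))\in E$ for all $t\in(0,\delta)$.
\item \emph{Monotonicity.} If $h:(0,\delta)\to\R$ is definable, then after decreasing $\delta$ it is $C^1$, and each of $h$ and $h'$ has constant sign (positive, negative or zero).
\end{itemize}
The second fact implies, for definable $h$, that
\begin{equation}\label{mono}
\lim_{t\downarrow0}h(t)=0\quad\Longrightarrow\quad h\equiv0\ \text{ or }\ hh'>0\quad\text{on some interval }(0,\delta).
\end{equation}

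\section{Problem $(R_\nu)$ and its approximation problem $(R_{\nu,\sigma})$}

\subsection{Stationarity and signed multipliers}

In \cite{LC}, the $i$th term of $\Phi_\nu$ is written as $|x_i|/\nu-\max_{l}\theta_l(x_i)$ with $\theta_1(t)=0$ and $\theta_{2,3}(t)=\pm t/\nu-1$. Stationarity is expressed there through a choice of indices $d_i$ attaining the maxima. The map $d\mapsto J=\{i:d_i=1\}$ is a bijection from these choices onto $\cJ_\nu(x)$, and
\[
\partial\Big(\sum_{i=1}^n\frac{|x_i|}{\nu}\Big)-\sum_{i=1}^n\theta'_{d_i}(x_i)e_i=\nu^{-1}\partial\psi_J(x).
\]
The notions of \cite{LC} therefore take the following form.

\begin{definition}
A point $x\in\cS$ is \emph{MPCC lifted-stationary} for $(R_\nu)$ if, for some $J\in\cJ_\nu(x)$, there is $(u,v)\in\cM(x)$ with
\[
\nabla G(x)u+\nabla H(x)v\in\nu^{-1}\partial\psi_J(x).
\]
It is \emph{MPCC d-stationary} if this holds for every $J\in\cJ_\nu(x)$. It is \emph{S-stationary} if $\nabla G(x)u+\nabla H(x)v\in\partial\Phi_\nu(x)$ for some $(u,v)\in\cM(x)$ with $u_i,v_i\ge0$ on $\cI_{00}(x)$.
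\end{definition}

For $x\in\cS_\sigma$ we work with the cone
\[
\cP_\sigma(x):=\{\gamma\nabla p(x):\gamma\ge0\}+\cN_{\cS_\sigma}(x).
\]
It contains $\cN_{\cS_\sigma}(x)$, and the extra term will let us stop the inner solver early. Without a CQ, its elements need not be combinations of the constraint gradients at $x$. We describe them by multipliers $(u,v)$ at nearby points $y$ that satisfy
\begin{equation}\label{sign}
u_iG_i(y)<0\ \text{ whenever }u_i\ne0,\qquad v_iH_i(y)<0\ \text{ whenever }v_i\ne0 .
\end{equation}

\begin{definition}\label{rep}
A sequence $(y^k,u^k,v^k)$ \emph{represents} $w\in\R^n$ at $x$ if each of its terms satisfies \eqref{sign} and
\begin{itemize}
\item[(a)] $y^k\to x$ and $-\nabla G(y^k)u^k-\nabla H(y^k)v^k\to w$;
\item[(b)] $u_i^kv_i^k\ge0$ and $u_i^kG_i(y^k)-v_i^kH_i(y^k)\to0$ for $i=1,\dots,m$.
\end{itemize}
\end{definition}

By a diagonal argument, the pairs $(x,w)$ that have a representing sequence form a closed set.

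\begin{lemma}\label{fuzzy}
Let $\sigma\ge0$ and $x\in\cS_\sigma$. Every $w\in\cP_\sigma(x)$ has a representing sequence at $x$.
\end{lemma}

\begin{proof}
By the closedness just noted and the continuity of $\nabla p$, we may assume that $w-\gamma\nabla p(x)\in\hat\cN_{\cS_\sigma}(x)$ for some $\gamma\ge0$. Fix $\eta>0$ and put $q(y)=-w^T(y-x)+\eta\|y-x\|$. By the definition of a regular normal, there is $r>0$ such that $x$ is the unique minimizer of $q+\gamma p$ on $\cS_\sigma\cap\mathcal B_r(x)$.

Let $D=\{(a,b)\in\R^m_+\times\R^m_+:a^Tb\le\sigma\}$. For $\rho=1,2,\dots$, let $(y,a,b)$, which depends on $\rho$, minimize
\[
q(y)+\gamma a^Tb+\pi,\qquad \pi:=\frac\rho2\big(\|G(y)-a\|^2+\|H(y)-b\|^2\big),
\]
over $\mathcal B_r(x)\times D$. A minimizer exists by coercivity. Comparison with $(x,G(x),H(x))$ gives
\begin{equation}\label{compare}
q(y)+\gamma a^Tb+\pi\le\gamma p(x).
\end{equation}
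Thus $\pi$ is bounded, and $(a,b)-(G(y),H(y))\to0$ as $\rho\to\infty$. Each accumulation point $\bar y$ of the points $y$ lies in $\cS_\sigma\cap\mathcal B_r(x)$ and satisfies $q(\bar y)+\gamma p(\bar y)\le\gamma p(x)$. Hence $y\to x$, and then \eqref{compare} gives $\pi\to0$.

Put $u=\rho(a-G(y))$ and $v=\rho(b-H(y))$. For large $\rho$ the point $y$ is interior to the ball, and optimality in $y$ gives
\begin{equation}\label{opty}
\|w+\nabla G(y)u+\nabla H(y)v\|\le\eta .
\end{equation}
The gradient of $\pi$ in $(a_i,b_i)$ is $(u_i,v_i)$. A change of $(a_i,b_i)$ within $\R^2_+$ that does not increase $a_ib_i$ is feasible and does not increase $\gamma a^Tb$, so it cannot decrease $\pi$. The curves $(e^ta_i,e^{-t}b_i)$, $t\in\R$, and $((1-t)a_i,b_i)$, $t\in[0,1]$, therefore give
\[
u_ia_i=v_ib_i\le0 .
\]
If $(a_i,b_i)\ne0$, this equality implies $u_iv_i\ge0$. If $a_i=b_i=0$, the curves $(t,0)$ and $(0,t)$, $t\ge0$, give $u_i,v_i\ge0$. Moreover,
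\[
u_iG_i(y)=u_ia_i-u_i^2/\rho,\qquad v_iH_i(y)=v_ib_i-v_i^2/\rho .
\]
This proves \eqref{sign} and $|u_iG_i(y)-v_iH_i(y)|\le2\pi$. In view of \eqref{opty}, it remains to take $\eta=1/k$ and then $\rho$ so large that $\|y-x\|\le1/k$ and $\pi\le1/k$.
\end{proof}

Next we rewrite these representations in terms of functions whose values are small. Let
\[
f=(f_1,\dots,f_{3m}):=(G_1,\dots,G_m,\ H_1,\dots,H_m,\ G_1H_1,\dots,G_mH_m).
\]
For $I\subseteq\{1,\dots,3m\}$ define
\begin{align*}
\Lambda_I(y)&=\{\lambda\in\R^{3m}:\ \lambda_jf_j(y)\ge0\text{ for }j\in I,\ \ \lambda_j=0\text{ for }j\notin I\},\\
\cL_I(x)&=\{w:\ \exists\,y^k\to x,\ \exists\,\lambda^k\in\Lambda_I(y^k)\text{ with }\nabla f(y^k)\lambda^k\to w\}.
\end{align*}
Let $\cA(x)=\{j\le2m:f_j(x)=0\}\cup\{2m+1,\dots,3m\}$. Then
\begin{equation}\label{small}
|f_j(x)|\le\sigma\qquad\text{for }x\in\cS_\sigma,\ j\in\cA(x).
\end{equation}

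\begin{lemma}\label{convert}
Suppose that $(y^k,u^k,v^k)$ represents $w$ at $x\in\cF$. For large $k$ there are $\lambda^k\in\Lambda_{\cA(x)}(y^k)$ such that $\nabla f(y^k)\lambda^k\to w$ and
\begin{equation}\label{product}
\lambda^k_{2m+i}f_{2m+i}(y^k)\in\{-u_i^kG_i(y^k),\,-v_i^kH_i(y^k)\}\qquad\text{if }(G_i(x),H_i(x))\ne0 .
\end{equation}
In particular, $\cP_\sigma(x)\subseteq\cL_{\cA(x)}(x)$ for all $\sigma\ge0$ and $x\in\cS_\sigma$.
\end{lemma}

\begin{proof}
We treat each $i$ separately. Entries of $\lambda^k$ that are not specified are zero. If $G_i(x)=H_i(x)=0$, set $\lambda_i^k=-u_i^k$ and $\lambda^k_{m+i}=-v_i^k$. These have the required signs by \eqref{sign}. If $G_i(x)>0$, then, with all functions evaluated at $y^k$,
\[
-u_i^k\nabla G_i-v_i^k\nabla H_i=-\frac{v_i^k}{G_i}\nabla(G_iH_i)-\frac{u_i^kG_i-v_i^kH_i}{G_i}\nabla G_i .
\]
The last term tends to zero by Definition \ref{rep}(b). Set $\lambda^k_{2m+i}=-v_i^k/G_i(y^k)$, so that $\lambda^k_{2m+i}f_{2m+i}(y^k)=-v_i^kH_i(y^k)\ge0$. The remaining case $G_i(x)=0<H_i(x)$ is symmetric. The final assertion follows from Lemma \ref{fuzzy}.
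\end{proof}

\subsection{An error bound that is uniform in $\sigma$}

The signs of the multipliers enter through the following lemma.

\begin{lemma}\label{curve}
Let Assumption \ref{tame} hold. Let $x(t)$ and $w(t)\in\cL_I(x(t))$ be definable on $(0,\delta)$, and suppose that $f_j(x(t))\to0$ as $t\downarrow0$ for each $j\in I$. Then $w(t)^Tx'(t)\ge0$ for all small $t>0$.
\end{lemma}

\begin{proof}
Put $h_j(t)=f_j(x(t))$. Decrease $\delta$ so that $x$ and $w$ are $C^1$ and, by \eqref{mono}, each $j\in I$ has either $h_j\equiv0$ or $h_jh_j'>0$ on $(0,\delta)$.

Fix $t\in(0,\delta)$. By the definition of $\cL_I$ and definable choice, there are definable maps $y(s)$ and $\lambda(s)\in\Lambda_I(y(s))$, defined for small $s>0$, such that
\[
\|y(s)-x(t+s)\|\le s^2,\qquad\|\nabla f(y(s))\lambda(s)-w(t+s)\|\le s .
\]
Then $(y(s)-x(t))/s\to x'(t)$ as $s\downarrow0$. By monotonicity, each component of $y'(s)$ has a limit in $[-\infty,\infty]$. L'H\^opital's rule therefore gives $y'(s)\to x'(t)$.

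For $j\in I$ let $g_j(s)=f_j(y(s))$. If $h_j(t)=0$, then $g_j(s)\to0$, and \eqref{mono} shows that $g_j\equiv0$ or $g_jg_j'>0$ for small $s$. If $h_j(t)\ne0$, then $g_j(s)g_j'(s)\to h_j(t)h_j'(t)>0$. Since $\lambda_j(s)g_j(s)\ge0$, in all cases $\lambda_j(s)g_j'(s)\ge0$ for small $s$. Hence
\[
\big(\nabla f(y(s))\lambda(s)\big)^Ty'(s)=\sum_{j\in I}\lambda_j(s)g_j'(s)\ge0 .
\]
Letting $s\downarrow0$ proves the lemma.
\end{proof}

\begin{theorem}\label{bound}
Let Assumption \ref{tame} hold. There is $c>0$ with the following property. Let $J\subseteq\{1,\dots,n\}$, $I\subseteq\{1,\dots,3m\}$ and $x\in\R^n$ satisfy
\begin{equation}\label{level}
\psi_J(x)\le c,\qquad|f_j(x)|\le c\quad(j\in I).
\end{equation}
Then
\begin{equation}\label{eb}
\psi_J(x)\le(1+\|x\|^2)\,\|\xi+w\|\qquad\text{for all }\xi\in\partial\psi_J(x),\ w\in\cL_I(x).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that no such $c$ exists. There are finitely many pairs $(J,I)$, and a counterexample for one value of $c$ is a counterexample for all larger values. So a single pair $(J,I)$ gives counterexamples for every $c>0$. The graphs of $\partial\psi_J$ and $\cL_I$ are definable. By definable choice, there are definable maps $x(t)$, $\xi(t)\in\partial\psi_J(x(t))$ and $w(t)\in\cL_I(x(t))$ such that
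\begin{equation}\label{bad}
(1+\|x(t)\|^2)\,\|\xi(t)+w(t)\|<h(t):=\psi_J(x(t))\le t,\qquad|f_j(x(t))|\le t\quad(j\in I).
\end{equation}
Choose $\delta>0$ such that, on $(0,\delta]$, the functions $h$ and $x_i$ are $C^1$ and monotone and $w^Tx'\ge0$. The last property is provided by Lemma \ref{curve}.

By convexity of $\psi_J$, the function $s\mapsto h(s)-\xi(t)^Tx(s)$ has a minimum at $s=t$. Thus $h'=\xi^Tx'$ on $(0,\delta)$, and \eqref{bad} gives
\[
h'\le(\xi+w)^Tx'\le\frac{h\,\|x'\|}{1+\|x\|^2}\le h\sum_{i=1}^n\big|(\arctan x_i)'\big| .
\]
Each function $\arctan x_i$ is monotone with values in an interval of length $\pi$. Dividing by $h>0$ and integrating, we obtain $\log h(\delta)-\log h(t)\le n\pi$ for all $t\in(0,\delta)$. This contradicts $h(t)\le t$.
\end{proof}

For polynomial data the constant can be estimated independently of $m$. The proof is in Appendix A.

\begin{theorem}\label{size}
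Let all $G_i$ and $H_i$ be polynomials of degree at most $d$, with integer coefficients of absolute value at most $2^\tau$, where $d\ge2$ and $\tau\ge1$. Then Theorem \ref{bound} holds with $c=2^{-\tau d^{Cn}}$, where $C$ is an absolute constant.
\end{theorem}

Under Assumption \ref{tame} we fix $c$ as in Theorem \ref{bound} and set
\[
\nu_0:=c/n .
\]

\begin{corollary}\label{cor}
Let Assumption \ref{tame} hold and let $0<\nu\le\nu_0$.
\begin{itemize}
\item[(i)] If $0\le\sigma\le\nu_0$, $x\in\cS_\sigma$, $J\in\cJ_\nu(x)$ and $\zeta\in\nu^{-1}\partial\psi_J(x)+\cP_\sigma(x)$, then
\[
\psi_J(x)\le\nu\,\|\zeta\|\,(1+\|x\|^2).
\]
\item[(ii)] A point $x\in\cS$ is a local minimizer of $(R_\nu)$ if and only if each of its entries satisfies $x_i=0$ or $|x_i|>\nu$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Since $\cP_\sigma(x)$ is a cone, Lemma \ref{convert} gives $\nu\zeta\in\partial\psi_J(x)+\cL_{\cA(x)}(x)$. We have $\psi_J(x)\le n\nu\le c$. Together with \eqref{small}, this gives \eqref{level} for $I=\cA(x)$, and \eqref{eb} is the claim.

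(ii) Let $x$ be a local minimizer and let $J=\{i:|x_i|\le\nu\}$. By \eqref{major}, $x$ is a local minimizer of $\psi_J$ on $\cS$. Hence $0\in\partial\psi_J(x)+\cN_\cS(x)$ by \cite[Theorem 8.15]{RW}, and (i) with $\sigma=0$ gives $\psi_J(x)=0$. The converse, already noted in \cite{LC}, holds because $\Phi_\nu(y)\ge\|x\|_0=\Phi_\nu(x)$ for all $y$ near such a point $x$.
\end{proof}

\section{Algorithms for problem $(R_\nu)$}

\subsection{The approximation method without constraint qualifications}

\begin{algorithm}[Approximation method]\label{algA}
Choose $\nu>0$ and nonnegative sequences $\sigma_k\to0$ and $\epsilon_k\to0$. For $k=1,2,\dots$, find $x^k\in\cS_{\sigma_k}$, $J_k\in\cJ_\nu(x^k)$ and $\zeta^k$ such that
\begin{equation}\label{stop}
\zeta^k\in\nu^{-1}\partial\psi_{J_k}(x^k)+\cP_{\sigma_k}(x^k),\qquad\|\zeta^k\|\le\epsilon_k .
\end{equation}
\end{algorithm}

Algorithm 1 of \cite{LC} imposes \eqref{stop} with the smaller cone $\cN_{\cS_{\sigma_k}}(x^k)$, so every sequence it generates is covered. If $\epsilon_k>0$, a point satisfying \eqref{stop} exists: apply Ekeland's principle to $\Phi_\nu$ on $\cS_{\sigma_k}$ and use \eqref{major}. By continuity, every accumulation point of $\{x^k\}$ lies in $\cS$.

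\begin{theorem}\label{main}
Let Assumption \ref{tame} hold, let $0<\nu\le\nu_0$, and let $\{x^k\}$ be generated by Algorithm \ref{algA}.
\begin{itemize}
\item[(i)] Whenever $\sigma_k\le\nu_0$,
\begin{equation}\label{test}
\sum_{i\in J_k}|x_i^k|\le\nu\,\epsilon_k\,(1+\|x^k\|^2).
\end{equation}
In particular, if also $\epsilon_k=0$, then $x^k$ itself satisfies \eqref{lb}.
\item[(ii)] Every accumulation point $x^*$ satisfies \eqref{lb}. Along any subsequence converging to $x^*$, for all large $k$,
\[
J_k=\{i:x_i^*=0\},\qquad0\le\Phi_\nu(x^k)-\|x^*\|_0\le\epsilon_k(1+\|x^k\|^2).
\]
\item[(iii)] Every accumulation point is MPCC lifted-stationary and S-stationary for $(R_\nu)$. For every $\mu\in(0,\nu)$, it is a local minimizer and an MPCC d-stationary point of $(R_\mu)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) This is Corollary \ref{cor}(i).

(ii) Take a subsequence converging to $x^*$, and a set $J$ that occurs infinitely often as $J_k$ in it. By \eqref{test}, $x_i^*=0$ for $i\in J$. By the definition of $\cJ_\nu$, $|x_i^*|\ge\nu$ for $i\notin J$. Thus \eqref{lb} holds and $J=\{i:x_i^*=0\}$. Since no other set can occur infinitely often, $J_k=J$ for large $k$ in the subsequence. For these $k$, \eqref{major} gives $\Phi_\nu(x^k)-\|x^*\|_0=\psi_J(x^k)/\nu$, and \eqref{test} gives the estimate.

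(iii) We use only $x^*\in\cS$ and \eqref{lb}. The set $J=\{i:x_i^*=0\}$ belongs to $\cJ_\nu(x^*)$, and $0\in\partial\psi_J(x^*)$. So $x^*$ is MPCC lifted-stationary with $u=v=0$. The limiting subdifferential of $t\mapsto\min\{1,|t|/\nu\}$ contains $0$ when $t=0$ or $|t|\ge\nu$. Hence $0\in\partial\Phi_\nu(x^*)$ by separability, and $x^*$ is S-stationary. Finally, let $\mu<\nu$. Then $\cJ_\mu(x^*)=\{J\}$, which gives MPCC d-stationarity, and $\Phi_\mu(y)\ge n-|J|=\Phi_\mu(x^*)$ for all $y$ near $x^*$.
\end{proof}

Thus, for $\mu<\nu_0$, local minimizers of $(R_\mu)$ are obtained by running the method with any $\nu\in(\mu,\nu_0]$. The value $\mu=\nu$ cannot be included in (iii), by \cite[Example 1]{LC}.

\begin{remark}
No CQ is needed for the subproblems either. For fixed $\sigma>0$, the AL method of \cite[Algorithm 2]{LC} produces points $z^l\in\cF$, sets $J^l\in\cJ_\nu(z^l)$ and numbers $\gamma_l\ge0$ with
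\[
{\rm dist}\big(0,\ \nu^{-1}\partial\psi_{J^l}(z^l)+\gamma_l\nabla p(z^l)+\cN_\cF(z^l)\big)\to0,\qquad\max\{p(z^l)-\sigma,0\}\to0 .
\]
The first relation is its stopping rule, and the second is \cite[Theorem 4(i)]{LC}. Once $p(z^l)<2\sigma$, we have $\cN_\cF(z^l)=\cN_{\cS_{2\sigma}}(z^l)$. So if $\sigma_k,\epsilon_k>0$ and $\sigma=\sigma_k/2$, then \eqref{stop} is met after finitely many AL iterations. The regularity and RCPLD assumptions of \cite[Theorem 4(iii)]{LC} are not used.
\end{remark}

\begin{remark}
For arbitrary real analytic $G$ and $H$, Theorem \ref{main} holds for the iterates and accumulation points in $\mathcal B_R(0)$, with $\nu_0$ depending on $R$. Indeed, multiply $G$ and $H$ by a compactly supported semialgebraic $C^1$ function equal to $1$ on $\mathcal B_{R+1}(0)$. The new data are definable in the structure of globally subanalytic sets \cite{DM}, and condition \eqref{stop} is local.
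\end{remark}

\subsection{An adaptive choice of $\nu$}

Inequality \eqref{test} contains no unknown constant, so it can serve as a test.

\begin{algorithm}[Adaptive approximation method]\label{algB}
Choose any $\nu_1>0$ and nonnegative sequences $\bar\sigma_k\to0$ and $\epsilon_k\to0$. For $k=1,2,\dots$:
\begin{itemize}
\item[(1)] Find $x^k$, $J_k$ and $\zeta^k$ as in Algorithm \ref{algA}, with $\nu=\nu_k$ and $\sigma_k=\min\{\bar\sigma_k,\nu_k\}$.
\item[(2)] If \eqref{test} holds with $\nu=\nu_k$, set $\nu_{k+1}=\nu_k$. Otherwise set $\nu_{k+1}=\nu_k/2$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{adapt}
Let Assumption \ref{tame} hold. Algorithm \ref{algB} halves its parameter at most $\max\{0,\lceil\log_2(\nu_1/\nu_0)\rceil\}$ times, and the final value satisfies $\nu_*\ge\min\{\nu_1,\nu_0/2\}$. Statements (ii) and (iii) of Theorem \ref{main} hold for its iterates with $\nu=\nu_*$.
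\end{theorem}

\begin{proof}
If $\nu_k\le\nu_0$, then $\sigma_k\le\nu_0$, and the test is passed by Corollary \ref{cor}(i). So a halving occurs only when $\nu_k>\nu_0$, which gives both bounds. For all large $k$ we then have $\nu_k=\nu_*$, and \eqref{test} holds with $\nu=\nu_*$. The proofs of Theorem \ref{main}(ii) and (iii) used $\nu\le\nu_0$ only through \eqref{test} for large $k$, so they apply.
\end{proof}

\subsection{Convergence for an arbitrary fixed $\nu$}

For large $\nu$ some CQ is necessary, as Example \ref{exlarge} will show. Let $\cM(x,y)$ denote the set of $(u,v)\in\cM(x)$ that satisfy \eqref{sign} at $y$.

\begin{definition}\label{cq}
Let $x^*\in\cS$.
\begin{itemize}
\item[(i)] The point $x^*$ is \emph{C-quasinormal} if there are no nonzero $(u,v)$ and sequence $y^k\to x^*$ such that $\nabla G(x^*)u+\nabla H(x^*)v=0$ and $(u,v)\in\cM(x^*,y^k)$ for all $k$.
\item[(ii)] The point $x^*$ is \emph{signed AC-regular} if every limit of vectors $\nabla G(y^k)u^k+\nabla H(y^k)v^k$, with $y^k\to x^*$ and $(u^k,v^k)\in\cM(x^*,y^k)$, equals $\nabla G(x^*)u+\nabla H(x^*)v$ for some $(u,v)\in\cM(x^*)$.
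\end{itemize}
\end{definition}

Condition (i) is the analogue, for multipliers of Clarke type, of the quasinormality conditions in \cite{BO,KS10}. It follows from MPCC-LICQ, which says that the gradients of the $G_i$ and $H_i$ vanishing at $x^*$ are linearly independent. AC-regularity \cite[Definition 4.1]{AHSS} is condition (ii) with the larger set $\cM(x^*)$ in place of $\cM(x^*,y^k)$, so it implies (ii). Condition (i) also implies (ii): an unbounded sequence $(u^k,v^k)$ in (ii) would, after normalization, have an accumulation point excluded by (i).

\begin{theorem}\label{allnu}
Let $\nu>0$ be arbitrary, and let $x^*$ be an accumulation point of a sequence generated by Algorithm \ref{algA}. Then $x^*$ is MPCC lifted-stationary for $(R_\nu)$ in each of the following cases:
\begin{itemize}
\item[(i)] $x^*$ is C-quasinormal;
\item[(ii)] Assumption \ref{tame} holds and $x^*$ is signed AC-regular.
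\end{itemize}
\end{theorem}

\begin{proof}
Write $\zeta^k=\xi^k/\nu+w^k$ with $\xi^k\in\partial\psi_{J_k}(x^k)$ and $w^k\in\cP_{\sigma_k}(x^k)$. Pass to a subsequence on which $x^k\to x^*$, $J_k=J$ and $\xi^k\to\xi$. Then $J\in\cJ_\nu(x^*)$, $\xi\in\partial\psi_J(x^*)$ and $w^k\to w:=-\xi/\nu$. By Lemma \ref{fuzzy} and closedness, some sequence $(y^k,u^k,v^k)$ represents $w$ at $x^*$. In particular,
\begin{equation}\label{limit}
\nabla G(y^k)u^k+\nabla H(y^k)v^k\to\xi/\nu .
\end{equation}

(i) Let $t_k=\max\{1,\|(u^k,v^k)\|\}$. Along a subsequence, $(u^k,v^k)/t_k\to(\bar u,\bar v)$ and $1/t_k\to\alpha\in[0,1]$. Definition \ref{rep}(b) gives $\bar u_i\bar v_i\ge0$ and $\bar u_iG_i(x^*)=\bar v_iH_i(x^*)$. Hence $(\bar u,\bar v)\in\cM(x^*)$. By \eqref{limit},
\[
\nabla G(x^*)\bar u+\nabla H(x^*)\bar v=\alpha\xi/\nu .
\]
Suppose that $\alpha=0$. Then $\|(\bar u,\bar v)\|=1$. For large $k$, each nonzero entry of $(\bar u,\bar v)$ has the sign of the corresponding entry of $(u^k,v^k)$, so $(\bar u,\bar v)\in\cM(x^*,y^k)$. This contradicts C-quasinormality. Therefore $\alpha>0$, and $(\bar u,\bar v)/\alpha$ is the required multiplier.

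(ii) Let $I=\cA(x^*)$, and take $\lambda^k\in\Lambda_I(y^k)$ from Lemma \ref{convert}. Since $x^*\in\cS$, all $f_j$ with $j\in I$ vanish at $x^*$. We claim that
\begin{equation}\label{compl}
\lambda_j^kf_j(y^k)\to0\qquad(j\in I).
\end{equation}
(A property of this kind was derived for AL methods from a \L ojasiewicz inequality in \cite{AMS}.) Suppose that \eqref{compl} fails for some $j$. Then definable choice gives $\beta>0$ and definable maps $y(t)$ and $\lambda(t)\in\Lambda_I(y(t))$ such that
\[
\|y(t)-x^*\|\le t,\qquad\|\nabla f(y(t))\lambda(t)\|\le\|w\|+1,\qquad\lambda_j(t)f_j(y(t))\ge\beta .
\]
Put $h_l(t)=f_l(y(t))$. By \eqref{mono}, for small $t$ we have $\lambda_lh_l'\ge0$ for all $l\in I$, and $h_j'/h_j>0$. Hence
\[
\beta\,(\log|h_j|)'\le\lambda_jh_j'\le\sum_{l\in I}\lambda_lh_l'\le(\|w\|+1)\,\|y'\| .
\]
The right side is integrable near $0$, because the components of $y$ are bounded and monotone there. This contradicts $\log|h_j(t)|\to-\infty$ and proves \eqref{compl}.

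By \eqref{product}, \eqref{compl} and Definition \ref{rep}(b), both $u_i^kG_i(y^k)$ and $v_i^kH_i(y^k)$ tend to zero for $i\notin\cI_{00}(x^*)$. Thus $u_i^k\to0$ on $\cI_{+0}(x^*)$ and $v_i^k\to0$ on $\cI_{0+}(x^*)$. Replacing these entries by zero preserves \eqref{limit} and gives multipliers in $\cM(x^*,y^k)$. Signed AC-regularity now yields $(u,v)\in\cM(x^*)$ with $\nabla G(x^*)u+\nabla H(x^*)v=\xi/\nu$.
\end{proof}

Part (i) contains \cite[Theorem 3]{LC}.

\subsection{Sharpness of the assumptions}

\begin{example}[The sign conditions matter]
Let $G(x)=(x_2-1,\ x_1(x_2-1))^T$ and $H(x)=(1,1)^T$, and let $x^*=(s,1)^T$ with $s>0$. If $(u,v)\in\cM(x^*)$ and $\nabla G(x^*)u+\nabla H(x^*)v=0$, then $v=0$ and $u_1=-su_2$. Since $G_1$ and $G_2$ have the same sign near $x^*$, the point $x^*$ is C-quasinormal. It is not AC-regular, because $\nabla G_1(y)$ and $\nabla G_2(y)$ span $\R^2$ for $y_2\ne1$ but only a line at $x^*$. So signed AC-regularity is strictly weaker than AC-regularity. Taking $J=\{1\}$, $I=\{1,2\}$, $w=-e_1$ and $s$ small also shows that Theorem \ref{bound} would be false without the sign restrictions in $\Lambda_I$.
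\end{example}

\begin{example}[The threshold cannot be dropped]\label{exlarge}
Fix $\nu\in(0,1)$ and let
\[
G(x)=\begin{pmatrix}x_1-1\\x_3-1\end{pmatrix},\qquad
H(x)=\begin{pmatrix}x_2-1\\x_1+x_2-x_3-1-(x_4-\nu/2)^2\end{pmatrix}.
\]
On $\cS$ we have $x_1,x_2,x_3\ge1$, and $(1+\nu^2/4,1,1,0)^T\in\cS$. So $(P_0)$ and $(R_\nu)$ have the same minimizers and the same value.

At $x^*=(1,1,1,\nu/2)^T$ we have $\cI_{00}(x^*)=\{1,2\}$. The solutions of $\nabla G(x^*)u+\nabla H(x^*)v=0$ are the multiples of $(u_1,v_1,u_2,v_2)=(-1,-1,1,1)$. Each nonzero solution has $u_i<0$ and $v_i<0$ for some $i$. Thus MPCC-NNAMCQ holds, that is, no nonzero solution satisfies ``$u_iv_i=0$ or $u_i,v_i>0$'' for both $i$.

For $0<t<\nu/2$ let $x(t)=(1+t^2/2,\,1+t^2/2,\,1,\,\nu/2-t)^T$ and $\sigma=t^4/4$. The constraints $p\le\sigma$, $G_2\ge0$ and $H_2\ge0$ are active at $x(t)\in\cS_\sigma$. Therefore
\[
-2te_4=\frac2{t^2}\nabla p(x(t))-\nabla G_2(x(t))-\nabla H_2(x(t))\in\hat\cN_{\cS_\sigma}(x(t)).
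\]
So $x(t)$ satisfies \eqref{stop} with $J=\{4\}$ and $\zeta=0$. Its limit $x^*$ is not MPCC lifted-stationary, since $\cJ_\nu(x^*)=\{\{4\}\}$ and all constraint gradients at $x^*$ are orthogonal to $e_4$.
\end{example}

\begin{example}[Smoothness cannot replace definability]
Let $g(t)=e^{-1/t^2}\sin(\pi/t)$ with $g(0)=0$. Take the $C^\infty$ data $G(x)=-g(x_1)^2-(x_2-1)^2$ and $H(x)=0$. Given any $\nu>0$, choose an integer $j>1/\nu$. The point $x^*=(1/j,1)^T$ is isolated in $\cS_\sigma=\cS$, so the constant sequence $x^k=x^*$ satisfies \eqref{stop}. Since $0<x_1^*<\nu$ and both gradients vanish at $x^*$, this point is not MPCC lifted-stationary.
\end{example}

\begin{example}[The order of the threshold is optimal]
Let $\tau\ge1$ and $d\ge2$ be integers. Take $m=n$, $H=0$, $G_1(x)=-(2^\tau x_1-1)^2$, and $G_i(x)=-(x_i-x_{i-1}^d)^2$ for $i\ge2$. The degrees are at most $2d$, and the coefficients have absolute value at most $2^{2\tau}$. The set $\cS_\sigma=\cS$ is a single point $x^*$, at which all gradients vanish, and $x_n^*=2^{-\tau d^{n-1}}$. If $\nu>x_n^*$, then $x^*$ satisfies \eqref{stop} but is not MPCC lifted-stationary. Hence Theorem \ref{size} is optimal up to the constant $C$. For the same values of $\nu$ we have $\Phi_\nu(x^*)<\|x^*\|_0$, so $(R_\nu)$ does not reproduce the value of $(P_0)$ either.
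\end{example}

\section{Sparse solutions of VLCS}

Let $G(x)=M_1x-q_1$ and $H(x)=M_2x-q_2$, with $M_1,M_2\in\R^{m\times n}$. In this case lifted stationarity holds for every $\nu$, and the threshold for the stronger conclusions is only singly exponentially small in the size of the data.

\begin{corollary}
Let $x^*$ be an accumulation point of a sequence generated by Algorithm \ref{algA} for a VLCS.
\begin{itemize}
\item[(i)] For every $\nu>0$, the point $x^*$ is MPCC lifted-stationary for $(R_\nu)$.
\item[(ii)] Suppose that the data are integral, and let $\Delta\ge1$ bound the absolute values of all minors of $\binom{M_1}{M_2}$. If $\nu<1/(n\Delta)$, then $x^*$ satisfies \eqref{lb} and the conclusions of Theorem \ref{main}(iii).
\end{itemize}
\end{corollary}

\begin{proof}
(i) Let $(u,v)\in\cM(x^*)$ satisfy $M_1^Tu+M_2^Tv=0$. The function $u^TG+v^TH$ is then constant, and it vanishes at $x^*$. If $(u,v)\ne0$ satisfied \eqref{sign} at some $y$, this function would be negative at $y$. So $x^*$ is C-quasinormal, and Theorem \ref{allnu}(i) applies.

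(ii) Let $Mx=q$ collect the equations $G_i(x)=0$ and $H_i(x)=0$ that hold at $x^*$. By (i), for some $J\in\cJ_\nu(x^*)$ the set $\partial\psi_J(x^*)$ meets the row space of $M$. Thus $x^*$ minimizes $\psi_J$ subject to $Mx=q$, and $\psi_J(x^*)$ is the value of the linear program
\[
\min\ \sum_{i\in J}(z_i^++z_i^-)\quad{\rm s.t.}\quad Mz^+-Mz^-=q,\quad z^+,z^-\ge0 .
\]
By Cramer's rule, the nonzero entries of an optimal basic solution are at least $1/\Delta$. So $\psi_J(x^*)$ is either zero or at least $1/\Delta$. Since $\psi_J(x^*)\le n\nu<1/\Delta$, it is zero. This gives \eqref{lb}, which is all that the proof of Theorem \ref{main}(iii) requires.
\end{proof}

\section{Conclusion}

For definable data and small $\nu$, MPCC-LICQ can be removed from the convergence theorem of \cite{LC}, and the accumulation points satisfy stronger optimality conditions (Theorem \ref{main}). The threshold need not be known (Theorem \ref{adapt}), and for polynomial data its worst-case order is given by Theorem \ref{size}. For arbitrary $\nu$ and $C^1$ data, C-quasinormality suffices (Theorem \ref{allnu}). As in \cite{LC}, these guarantees are local and concern accumulation points. They do not assert that the limit is a sparsest solution.

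\section*{Appendix A. Proof of Theorem \ref{size}}

We use the following case of effective quantifier elimination \cite[Theorem 14.16]{BPR}. Consider a prenex formula with one free variable and three blocks of quantified variables, of sizes $k_1,k_2,k_3$. Suppose that its polynomials have degree at most $D\ge2$ and integer coefficients of bit size at most $L$. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of bit size at most $LD^{O(k_1k_2k_3)}$.

The cone $\nabla f(y)\Lambda_I(y)$ is generated by some of the vectors $\pm\nabla f_j(y)$, $j\in I$. By Carath\'eodory's theorem and passage to a subsequence, each element of $\cL_I(x)$ lies in $\cL_{I'}(x)$ for some $I'\subseteq I$ with $|I'|\le n$. It therefore suffices to treat a fixed pair $(J,I)$ with $|I|\le n$.

Let $B$ be the set of $c>0$ for which some $x$ satisfies \eqref{level} and violates \eqref{eb}. We may assume $B\ne\emptyset$. By Theorem \ref{bound}, $\inf B>0$. We claim that a number $c>0$ belongs to $B$ if and only if
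\[
\exists R>0\quad\forall\eta>0\quad\exists\,x,y,r,\xi,w\in\R^n,\ (\lambda_j)_{j\in I}
\]
such that
\begin{gather*}
r_i\ge0,\quad r_i^2=x_i^2,\quad\xi_i^2\le1,\quad\xi_ix_i=r_i\quad(i\in J),\qquad\xi_i=0\quad(i\notin J),\\
\sum_{i\in J}r_i\le c,\qquad-c\le f_j(x)\le c,\quad\lambda_jf_j(y)\ge0\quad(j\in I),\qquad w=\sum_{j\in I}\lambda_j\nabla f_j(y),\\
\|x\|^2\le R,\qquad\|y-x\|^2\le\eta,\qquad R\Big[\Big(\sum_{i\in J}r_i\Big)^2-(1+\|x\|^2)^2\|\xi+w\|^2\Big]\ge1 .
\end{gather*}
The first line says that $r_i=|x_i|$ for $i\in J$ and that $\xi\in\partial\psi_J(x)$.

Suppose that $c\in B$, and fix a violating triple $(x,\xi,\bar w)$. Choose $R$ so large that $\|x\|^2\le R$ and the last inequality is strict at $\bar w$. Approximating $\bar w$ as in the definition of $\cL_I(x)$ then verifies the formula. Conversely, suppose that the formula holds, and let $\eta\downarrow0$. The points $x$ and $\xi$ stay bounded, and so does $w$ by the last inequality. Any accumulation point $(x,\xi,w)$ satisfies \eqref{level}, $\xi\in\partial\psi_J(x)$ and $w\in\cL_I(x)$. It also satisfies the last inequality, so it violates \eqref{eb}. This proves the claim.

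The blocks of the formula have sizes $1$, $1$ and at most $6n$. It involves $O(n)$ polynomials, of degree at most $4d$ and bit size $O(\tau+n\log d)$. Hence $B$ is described by sign conditions on univariate integer polynomials of bit size at most $L'=\tau d^{O(n)}$. The number $\inf B$ is a boundary point of $B$, so it is a root of one of these polynomials that is not identically zero. Since it is positive, Cauchy's bound gives $\inf B\ge(1+2^{L'})^{-1}$. Therefore $c=2^{-\tau d^{Cn}}$ lies outside $B$ for a sufficiently large absolute constant $C$. \qed

\end{document}
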